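# Exact Approximation Bounds for Markov Random Field MAP Estimation with Higher Order Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Maximum A Posteriori (MAP) estimation in a Markov Random Field (MRF) with $k$ labels, cliques of size $c$ and nonnegative potentials. Cour obtained the multiplicative approximation bound $1/k^{c-1}$ for this problem. Later semidefinite algorithms gained a factor of order $c$, but for $k\ge3$ they did not reach the known hardness bounds.

We prove the multiplicative bound
$$\frac{1+c(k-1)}{k^c}$$
for all $k\ge3$ and $c\ge4$, by a softmax discretization of a semidefinite relaxation. We also decide when this value is the approximation threshold. If $c\equiv1\pmod k$, any constant improvement is Unique-Games-hard, and it is NP-hard for infinitely many such $c$ when $k$ is a prime power. For every other $c$, a strictly larger bound is achievable in polynomial time. For example, the threshold is exactly $1/9$ for three labels and cliques of size four, unless NP $\subseteq$ BPP.

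# Chapter 1. Introduction

MAP estimation with nonnegative clique potentials is the same problem as weighted Max $c$-CSP over an alphabet of size $k$. A uniformly random labeling achieves a fraction $1/k^c$ of the optimum. Cour [1, Proposition 6.2.1] proved the bound $1/k^{c-1}$ by optimizing over a product of $\ell_c$ spheres. Linear programming gives the same value [2].

Semidefinite programming (SDP) does better. Charikar, Makarychev and Makarychev [3] obtained $\Omega(c\log k/k^c)$, and Makarychev and Makarychev [4] obtained $\Omega(ck/k^c)$ for $c\ge\Omega(\log k)$. For small cliques, Manurangsi, Nakkiran and Trevisan [5] obtained $\Omega(\log k/k^{c-1})$. The hardness results of Austrin and Mossel [6] and Chan [7] show that $ck/k^c$ is the right order when $c\ge k$. For two labels, Bakshi [8] and Makarychev [9] recently proved the bound $(1-o(1))c/2^c$, which asymptotically matches the hardness in [6, 10].

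We treat three or more labels and obtain a bound with no asymptotic loss. Put
$$R=1+c(k-1),\qquad \rho=R/k^c .$$
For all $k\ge3$ and $c\ge4$ we show the following.

1. An SDP solution can be discretized to a labeling whose expected value is at least $\rho$ times the SDP value (Proposition 5.3.1). This is the main result.
2. If $c\equiv1\pmod k$, then $\rho$ equals the hardness bound that follows from [6, 7] (Proposition 6.1.1).
3. If $c\not\equiv1\pmod k$, then some bound strictly larger than $\rho$ is achievable (Proposition 6.2.1).

Austrin and Mossel [6, Section 5] asked whether their hardness bounds are tight. For prime powers $k\ge3$ and $c=(k^r-1)/(k-1)$, their bound is $\rho$, so in this case it is exactly tight.

The analysis rests on Royen's Gaussian correlation inequality [11], in the centered form due to Nakamura and Tsuji [12] and Milman, Nakamura and Tsuji [13]. The idea of centering the factors by solving a variational problem is Mulgund's [14]. He applied it to one-dimensional thresholds, and the resulting theorem is the basis of [9]. We apply the idea to factors of dimension $k$. Our contribution is a discretization for which the resulting estimate yields the full value $\rho$, whatever the node marginals of the SDP solution are.

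# Chapter 2. Markov random fields with nonnegative potentials

We use the notation of [1]. Node $i$ carries a label $X_i\in\{0,\dots,k-1\}$, and $x_{ia}$ is the indicator of $X_i=a$. The set of all such indicator vectors is $\Omega_d$. An index $\alpha$ is a set of at most $c$ pairs $(i,a)$ with distinct nodes, and $\phi_\alpha(x)=\prod_{(i,a)\in\alpha}x_{ia}$.

## 2.1 MAP inference and multiplicative bounds

The MAP problem is
$$\max_{x\in\Omega_d}\ \epsilon(x),\qquad \epsilon(x)=\sum_\alpha\theta_\alpha\phi_\alpha(x),\qquad\theta_\alpha\ge0. \tag{2.1.1}$$
We may assume that every monomial has degree exactly $c$. Indeed, a shorter one can be multiplied by indicators $x_{j0}$ of new nodes. This preserves the optimum, and discarding the new nodes never lowers the value of a labeling.

**Definition 2.1.1 (Approximation threshold).** Fix $k$ and $c$. A randomized algorithm has *multiplicative bound* $\rho'$ if its output satisfies $E\,\epsilon(x)\ge\rho'\max_{\Omega_d}\epsilon$ on every instance. The *threshold* $\rho^*(k,c)$ is the supremum of the bounds achievable in polynomial time.

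As is customary, we describe algorithms in exact arithmetic. Since $\sum_\alpha\theta_\alpha\le k^c\max_{\Omega_d}\epsilon$, solving the SDP and sampling with finite precision costs an arbitrarily small amount in the bound. It does not affect $\rho^*$.

# Chapter 3. Preliminaries

Throughout, $G$ is a standard Gaussian vector in $\mathbb R^k$ and $\gamma$ is its density. We write $\mathrm{KL}(Y)$ for the relative entropy of the law of $Y$ with respect to that of $G$. In this chapter, $P_1,\dots,P_c:\mathbb R^N\to\mathbb R^k$ are linear maps with $P_iP_i^{\mathsf T}=I$. No relation between different $P_i$ is assumed.

## 3.1 Correlation inequality for centered functions

Royen's theorem [11] says that two origin-symmetric closed convex sets are nonnegatively correlated under a centered Gaussian measure. Iterating it and integrating over level sets shows that, for any number of continuous even log-concave functions, the expectation of the product is at least the product of the expectations.

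The following extension belongs to [12, 13]. We include the self-convolution proof, following [14, Appendix B], in the form we need.

**Proposition 3.1.1 (Centered correlation inequality).** *Let $g\sim\mathcal N(0,I_N)$. Let $F_i:\mathbb R^k\to(0,\infty)$ be such that $\log F_i$ is concave and Lipschitz and $E[G\,F_i(G)]=0$. Then*
$$E\prod_iF_i(P_ig)\ \ge\ \prod_iE\,F_i(G).$$

*Proof.* Normalize so that $EF_i(G)=1$, and call the left side $Z(F)$. Define
$$(\mathcal DF_i)(y)=E\Big[F_i\Big(\frac{y+G}{\sqrt2}\Big)F_i\Big(\frac{y-G}{\sqrt2}\Big)\Big].$$
Its logarithm is Lipschitz. It is also concave, because marginals of log-concave functions are log-concave (Prékopa's theorem).

Write $Z(F)^2$ using independent copies $g,g'$, and condition on $(g+g')/\sqrt2$. The $i$-th factor becomes an even log-concave function of the independent standard Gaussian $(g-g')/\sqrt2$. Royen's theorem gives $Z(F)^2\ge Z(\mathcal DF)$, and hence
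$$Z(F)\ge Z(\mathcal D^nF)^{2^{-n}}.$$

The function $(\mathcal D^nF_i)\gamma$ is the density of $2^{-n/2}$ times a sum of $2^n$ independent vectors with density $F_i\gamma$. The latter density is bounded and has mean zero and finite nonsingular covariance. By the local central limit theorem [15, Theorem 19.1], $(\mathcal D^nF_i)\gamma$ converges uniformly to a nondegenerate Gaussian density. So $\mathcal D^nF_i$ has a positive pointwise limit, and Fatou's lemma gives $\liminf_n Z(\mathcal D^nF)>0$. Therefore $Z(F)\ge1$. □

## 3.2 A lower bound that separates the nodes

**Proposition 3.2.1 (Variational bound).** *Let $g\sim\mathcal N(g_0,I_N)$, and let $\psi_i:\mathbb R^k\to\mathbb R$ be concave and Lipschitz. For every $\mu\in\mathbb R^N$ and all random vectors $Y_i$ with $EY_i=0$ and $\mathrm{KL}(Y_i)<\infty$,*
$$\log E\prod_ie^{\psi_i(P_ig)}\ \ge\ -\tfrac12\|\mu-g_0\|^2+\sum_i\big[E\psi_i(Y_i+P_i\mu)-\mathrm{KL}(Y_i)\big]. \tag{3.2.1}$$

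*Proof.* After translating $\mu$ and the $\psi_i$, we may assume $g_0=0$. Put
$$L_i(y)=\log Ee^{\psi_i(G+y)},\qquad \Lambda_i(y)=L_i(y)+\tfrac12\|y\|^2=\log Ee^{\psi_i(G)+\langle y,G\rangle}.$$
The function $L_i$ is Lipschitz. The function $\Lambda_i$ is smooth, has positive definite Hessian and grows quadratically. Thus
$$\Psi_i(m)=\min_y\big[L_i(y)+\tfrac12\|y-m\|^2\big]$$
is attained at the unique $y$ with $\nabla\Lambda_i(y)=m$. This $y$ depends smoothly on $m$, and $\nabla\Psi_i(m)=m-y$.

Since $\Psi_i\le L_i$, the function $J(\mu)=-\frac12\|\mu\|^2+\sum_i\Psi_i(P_i\mu)$ attains its maximum at some $\mu^*$. Let $m_i=P_i\mu^*$, with corresponding minimizers $y_i$. Stationarity reads $\mu^*=\sum_iP_i^{\mathsf T}(m_i-y_i)$. Shifting $g$ by $\mu^*$ therefore gives
$$E\prod_ie^{\psi_i(P_ig)}=e^{-\|\mu^*\|^2/2}\,E\prod_iF_i(P_ig),\qquad F_i(y)=e^{\psi_i(y+m_i)-\langle m_i-y_i,\,y\rangle}.$$
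Completing the square,
$$F_i(y-m_i)\,\gamma(y-m_i)=e^{\|m_i\|^2/2-\langle y_i,m_i\rangle}\;e^{\psi_i(y)+\langle y_i,y\rangle}\gamma(y).$$
The right side has mass $e^{\Psi_i(m_i)}$ and barycenter $\nabla\Lambda_i(y_i)=m_i$. So $F_i$ is centered. By Proposition 3.1.1, the left side of (3.2.1) is at least $J(\mu^*)\ge J(\mu)$.

Finally, the Gibbs variational inequality, applied to the law of $Y_i+m-y$, gives
$$L_i(y)\ge E\psi_i(Y_i+m)-\mathrm{KL}(Y_i)-\tfrac12\|m-y\|^2$$
for all $y$. Hence $\Psi_i(m)\ge E\psi_i(Y_i+m)-\mathrm{KL}(Y_i)$, and (3.2.1) follows. □

# Chapter 4. Semidefinite relaxation to the MAP

From now on $k\ge3$ and $c\ge4$.

## 4.1 SDP formulation

We use the relaxation of [4], with an added unit vector $v_0$ that represents the constant $1$:
$$\begin{aligned}\max\ &\sum_\alpha\theta_\alpha\|w_\alpha\|^2\\ \text{s.t. }&\|v_0\|=1,\qquad \sum_av_{ia}=v_0,\qquad \langle v_{ia},v_{ib}\rangle=0\quad(a\ne b),\\ &\langle w_\alpha,v_{ia}\rangle=\|w_\alpha\|^2,\qquad \langle w_\alpha,v_{ib}\rangle=0\qquad((i,a)\in\alpha,\ b\ne a).\end{aligned} \tag{4.1.1}$$
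A labeling gives the feasible point $v_{ia}=x_{ia}v_0$, $w_\alpha=\phi_\alpha(x)v_0$. So the SDP value is at least $\max_{\Omega_d}\epsilon$.

For a feasible point, put $p_{ia}=\|v_{ia}\|^2$ and $z_\alpha=\|w_\alpha\|^2$. The constraints imply $\sum_ap_{ia}=1$ and $\langle w_\alpha,v_0\rangle=z_\alpha$. They also imply $z_\alpha\le p_{ia}$ for $(i,a)\in\alpha$.

Let $u_{ia}=v_{ia}/\sqrt{p_{ia}}$. If $p_{ia}=0$, let $u_{ia}$ be a new unit vector orthogonal to all other vectors. For each node $i$, the family $(u_{ia})_a$ is orthonormal.

## 4.2 Choice of the temperature

Set
$$\eta=\sqrt{2/R},\qquad t=\eta\sqrt k,\qquad \sigma=\frac{2(k-1)}R=t^2\,\frac{k-1}k.$$
For an inverse temperature $\beta\ge0$, define
$$f_a(y)=\frac{e^{\beta y_a}}{\sum_be^{\beta y_b}},\qquad \pi(\beta)=E\sum_af_a(G)^2,\qquad s(\beta)=\frac k{k-1}\,\beta^2(1-\pi(\beta))^2.$$
By symmetry, for $b\ne a$,
$$kEf_a(G)=1,\qquad kEf_a(G)^2=\pi,\qquad kE[f_a(G)f_b(G)]=\frac{1-\pi}{k-1}. \tag{4.2.1}$$
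Since $\nabla f_a=\beta f_a(e_a-f)$, Gaussian integration by parts gives
$$\tau_a:=kE[Gf_a(G)]=kE\nabla f_a(G)=\frac{k\beta(1-\pi)}{k-1}\Big(e_a-\frac{\mathbf 1}k\Big),\qquad\|\tau_a\|^2=s(\beta). \tag{4.2.2}$$

**Proposition 4.2.1 (Existence of the temperature).** *The equation $s(\beta)=\sigma$ has a smallest positive solution. At this solution, $\sigma\le\bar\sigma$ and $\pi(\beta)\le\bar\pi$, with the values of Table 4.1. For $(k,c)=(3,4)$, we also have $\beta^2\le4/3$.*

| $k$ | $c$ | $\bar\sigma$ | $\bar\pi$ |
|---|---|---|---|
| $3$ | $4$ | $4/9$ | $8/15$ |
| $3$ | $\ge5$ | $4/11$ | $16/33$ |
| $4$ | $4$ | $6/13$ | $9/20$ |
| $4$ | $\ge5$ | $3/8$ | $2/5$ |
| $5$ | $\ge4$ | $8/17$ | $6/17$ |
| $6,\dots,11$ | $\ge4$ | $1/2$ | $3/10$ |
| $\ge12$ | $\ge4$ | $1/2$ | $2/k$ |

Table 4.1: Upper bounds on the parameters.

*Proof.* The bounds on $\sigma$ follow from its definition. The functions $\pi$ and $s$ are continuous, with $s(0)=0$, $\pi(0)=1/k$, and $\pi(\beta)\to1$ as $\beta\to\infty$.

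*Case $k\ge4$.* Expansion in Hermite polynomials gives
$$\operatorname{Var}f_a\le\tfrac12\big(E\|\nabla f_a\|^2+\|E\nabla f_a\|^2\big).$$
Write $q_j=\sum_af_a^j$. Cauchy–Schwarz gives $q_2^2\le q_3$, so
$$\sum_a\|\nabla f_a\|^2=\beta^2(q_2-2q_3+q_2^2)\le\beta^2q_2(1-q_2).$$
By concavity, the expectation of the right side is at most $\beta^2\pi(1-\pi)$. Summing the variance bounds and using (4.2.2), we get for every $\beta$
$$\pi\le\frac1k+\frac{s}{2k}\Big(1+\frac{(k-1)\pi}{1-\pi}\Big). \tag{4.2.3}$$
Each row with $k\ge4$ satisfies
$$\bar\pi\ge\frac1k+\frac{\bar\sigma}{2k}\Big(1+\frac{(k-1)\bar\pi}{1-\bar\pi}\Big).$$
Indeed, in the first four such rows the right side is at most $0.4494$, $0.391$, $0.350$ and $0.298$, respectively. In the last row the inequality reduces to $2(k-1)/(k-2)\le3$.

Let $\beta_1$ be the first point at which $\pi=\bar\pi$. Then (4.2.3) forces $s(\beta_1)\ge\bar\sigma\ge\sigma$. So the first solution of $s=\sigma$ lies in $(0,\beta_1]$, where $\pi\le\bar\pi$.

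*Case $k=3$.* Let $d_1,d_2,d_3$ be the cyclic differences of the coordinates of $\beta G$. Then $\sum d_j^2=6y$, where $y=\beta^2U$ and $U$ is exponential with mean $1$. Since $\sum d_j=0$, we also have $\sum d_j^4=18y^2$. Consider
$$Q(\lambda)=\frac19\sum_ae^{\lambda\beta G_a}\sum_ae^{-\lambda\beta G_a}=\frac19\Big(3+2\sum_j\cosh\lambda d_j\Big)=\sum_{n\ge0}Q_n\lambda^{2n}.$$
By (4.2.2) and the symmetry $G\to-G$,
$$\beta^2(1-\pi)=\beta E\sum_aG_af_a(G)=\frac12E\frac{Q'(1)}{Q(1)}=E\,\frac{\sum nQ_n}{\sum Q_n}.$$

We have $Q_0=1$, $Q_1=2y/3$ and $Q_2=y^2/6$. Log-convexity of power sums gives $\sum d_j^{2n+2}\ge3y\sum d_j^{2n}$ for $n\ge1$. Hence $(n+1)Q_{n+1}\ge\frac{3y}{4n+2}Q_n$ for $n\ge 1$, and in particular $Q_3\ge y^3/60$. It follows that
$$\begin{aligned}\Big(1+\frac{7y}{40}\Big)\sum nQ_n-\frac{2y}3\sum Q_n&\ge y\sum_{n\ge1}\Big(\frac3{4n+2}+\frac{7n}{40}-\frac23\Big)Q_n\\&\ge y\Big(\frac{Q_1}{120}-\frac{Q_2}{60}+\frac{Q_3}{14}\Big)\ \ge\ \frac{y^2(14-7y+3y^2)}{2520}\ \ge\ 0.\end{aligned}$$
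So $1-\pi\ge\frac23E[U/(1+bU)]$, where $b=7\beta^2/40$.

For $V=1+6b-bU$, the moments $EU^n=n!$ give $E[UV]=1+4b$ and $E[U(1+bU)V^2]=(1+4b)(1+6b+6b^2)$. Cauchy–Schwarz now yields
$$1-\pi(\beta)\ge\tfrac23\chi(b),\qquad s(\beta)\ge\tfrac23\beta^2\chi(b)^2,\qquad \chi(b)=\frac{1+4b}{1+6b+6b^2}.$$
The function $\chi$ is decreasing for $b\ge0$.

At $\beta^2=4/3$ we have $\chi=290/409$, so $\chi^2>1/2$ and $s>4/9$. For $c=4$, the first solution thus has $\beta^2\le4/3$ and $\pi\le1-\frac23\cdot\frac{290}{409}<\frac8{15}$.

At $\beta^2=10/11$ we have $\chi=1584/2039$, so $\chi^2>3/5$ and $s>4/11$. For $c\ge5$, the first solution thus has $\pi\le1-\frac23\cdot\frac{1584}{2039}<\frac{16}{33}$. □

We fix this $\beta$, which depends only on $k$ and $c$, and write $\pi=\pi(\beta)$ and $B=\beta t$. By (4.2.2) and Table 4.1,
$$\tau_a=t\Big(e_a-\frac{\mathbf1}k\Big),\qquad\|\tau_a\|^2=\sigma=B(1-\pi),\qquad 0<B<1. \tag{4.2.4}$$

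## 4.3 Discretization

**Algorithm 1: Softmax discretization.** The input is a feasible point of (4.1.1).

1. Compute the weights $r_{ia}=1+\dfrac{B(k-1)}{2k}\,(kp_{ia}-1)$.
2. Draw one Gaussian vector $g\sim\mathcal N(\eta v_0,I)$.
3. Given $g$, label the nodes independently with
$$\Pr(X_i=a\mid g)=\frac{r_{ia}\,e^{\beta\langle g,u_{ia}\rangle}}{\sum_br_{ib}\,e^{\beta\langle g,u_{ib}\rangle}}.$$

The weights are positive and satisfy $\sum_ar_{ia}=k$. Because of this identity, our estimate for a monomial will involve only the marginals of the labels that occur in it.

# Chapter 5. Optimality bounds for higher order clique potentials

Fix a monomial $\alpha=\{(i,a_i):1\le i\le c\}$ with $z=z_\alpha>0$, and let $w=w_\alpha$. Let $\mathsf P_\alpha$ be the probability that the output of Algorithm 1 has $\phi_\alpha(x)=1$. Put
$$S=Rz\in(0,R],\qquad\xi_i=kp_{ia_i}\in(0,k].$$
Our goal is $k^c\,\mathsf P_\alpha\ge S$.

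## 5.1 Reduction to a scalar inequality

For $\ell>0$ and $\xi\in(0,k]$, write $\delta=B(\xi-1)/2$ and define
$$O(\xi)=\frac{k+(k-1)\delta}{k-\delta},\qquad M(\ell,\xi)=\pi+(1-\pi)\,\frac{e^{-B(\ell/\sqrt\xi-1)}}{O(\xi)}.$$
Since $-1/2<\delta<k/2$, we have
$$O(\xi)=1+\delta+\frac{\delta^2}{k-\delta}\ge1+\delta>0. \tag{5.1.1}$$

**Proposition 5.1.1 (Bound for one monomial).** *For every $\ell>0$,*
$$\log(k^c\,\mathsf P_\alpha)\ \ge\ \Gamma(\ell):=1-\frac{\ell^2}S+\frac{2(\ell-1)}R-\sum_{i=1}^c\log M(\ell,\xi_i). \tag{5.1.2}$$

*Proof.* We apply Proposition 3.2.1 with
$$P_ig=(\langle g,u_{ib}\rangle)_b,\qquad e^{\psi_i(y)}=\frac{r_{ia_i}e^{\beta y_{a_i}}}{\sum_br_{ib}e^{\beta y_b}},\qquad g_0=\eta v_0,\qquad\mu=\frac{\eta\ell}z\,w.$$
The $\psi_i$ are concave and Lipschitz, and the left side of (3.2.1) is $\log\mathsf P_\alpha$. The SDP constraints give
$$\tfrac12\|\mu-g_0\|^2=\frac{\ell^2}S-\frac{2\ell-1}R,\qquad P_i\mu=\frac{t\ell}{\sqrt{\xi_i}}\,e_{a_i}.$$

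Fix $i$, and write $a=a_i$ and $h=\ell/\sqrt{\xi_i}$. Let $\hat G$ have density $kf_a\gamma$, and take $Y_i=\hat G-\tau_a$. By (4.2.2) and (4.2.4),
$$EY_i=0,\qquad \mathrm{KL}(Y_i)=E\log\big(kf_a(\hat G)\big)-\frac\sigma2,\qquad Y_i+P_i\mu=\hat G+t(h-1)e_a+\frac tk\mathbf1.$$
The function $\psi_i$ is invariant under shifts along $\mathbf 1$. So the $i$-th summand of (3.2.1) equals
$$-\log k+\frac\sigma2-E\log\Big[f_a(\hat G)+e^{-B(h-1)}\sum_{b\ne a}\frac{r_{ib}}{r_{ia}}f_b(\hat G)\Big]. \tag{5.1.3}$$
By (4.2.1) and $\sum_br_{ib}=k$, the expectation of the bracket is
$$\pi+(1-\pi)\,e^{-B(h-1)}\,\frac{k-r_{ia}}{(k-1)\,r_{ia}}=M(\ell,\xi_i).$$
Apply Jensen's inequality to (5.1.3), sum over $i$, and use $c\sigma/2=(R-1)/R$. □

## 5.2 The scalar inequality

We will mostly take $\ell=\sqrt S$ and show that $M(\ell,\xi)\le\ell^{-\sigma}$. The next proposition reduces this, for a whole range of parameters, to one numerical comparison.

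Let $\bar\sigma\ge\sigma$ and $\pi\le\bar\pi<1$ be such that $\bar B=\bar\sigma/(1-\bar\pi)<2$. Define
$$W(\ell)=\min_{\xi>0}\Big(1+\frac{\bar B}2(\xi-1)\Big)e^{\bar B(\ell/\sqrt\xi-1)},\qquad\bar M(\ell)=\bar\pi+\frac{1-\bar\pi}{W(\ell)}.$$
Put $h(\xi)=\xi/(1+\bar B(\xi-1)/2)$, which increases strictly from $0$ to $2/\bar B$. The $\xi$-derivative of the minimized expression has the sign of $h(\xi)\sqrt\xi-\ell$. So the minimizer is unique, and in terms of it
$$\ell=h\sqrt\xi,\qquad W=\frac\xi h\,e^{\bar B(h-1)}=\frac{2-\bar B}{2-\bar Bh}\,e^{\bar B(h-1)}. \tag{5.2.1}$$
Both $\xi$ and $h$ increase with $\ell$. At $\ell=1$ we have $\xi=h=W=1$.

**Proposition 5.2.1 (One comparison suffices).** *Suppose $\bar M(\ell_1)<\ell_1^{-\bar\sigma}$ for some $\ell_1>1$. Then $M(\ell,\xi)\le\ell^{-\sigma}$ whenever $\ell^\sigma\le\ell_1^{\bar\sigma}$ and $\xi\in(0,k]$. Equality requires $\ell=\xi=1$.*

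*Proof.* Let $\Delta(\ell)=-\log\bar M(\ell)-\bar\sigma\log\ell$, so that $\Delta(1)=0<\Delta(\ell_1)$. Differentiating at the minimizer gives $d\log W/d\log\ell=\bar Bh$. Hence
$$\frac{d\Delta}{d\log\ell}=\bar\sigma\,\frac{h-1-\bar\pi(W-1)}{\bar\pi W+1-\bar\pi}.$$
By (5.2.1), $W$ is a strictly convex function of $h$. So the numerator is strictly concave in $h$, and it vanishes at $h=1$. It is positive at some $h>1$, because $\Delta(\ell_1)>0$. It is therefore negative for $h<1$. For $h>1$ it starts positive and changes sign at most once. Thus
$$\bar M(\ell)<\ell^{-\bar\sigma}\qquad\text{for }\ell\in(0,\ell_1],\ \ell\ne1. \tag{5.2.2}$$

Now take $\ell,\xi$ as in the statement. Put $A_1=\sigma(\ell/\sqrt\xi-1)$ and $A_2=\sigma(\xi-1)/2$, and let
$$K(\omega)=\frac{e^{-\omega A_1}}{1+\omega A_2},\qquad 0\le\omega\le\bar\omega:=\frac1{1-\bar\pi}.$$
The denominator is positive since $\bar B<2$. The function $K$ is log-convex with $K(0)=1$, so $(K(\omega)-1)/\omega$ is nondecreasing. By (5.1.1), $M(\ell,\xi)\le1+(K(\omega)-1)/\omega$ at $\omega=1/(1-\pi)$. Consequently
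$$M(\ell,\xi)\le\bar\pi+(1-\bar\pi)K(\bar\omega).$$

Let $\lambda=\sigma/\bar\sigma\le1$. Concavity of $y\mapsto y^\lambda$ gives $A_1\ge\bar\sigma(\ell^\lambda/\sqrt{\xi^\lambda}-1)$ and $A_2\ge\bar\sigma(\xi^\lambda-1)/2$. So $1/K(\bar\omega)$ is at least the expression minimized in $W(\ell^\lambda)$, evaluated at $\xi^\lambda$. Since $\ell^\lambda\le\ell_1$, (5.2.2) gives
$$M(\ell,\xi)\le\bar M(\ell^\lambda)\le\ell^{-\sigma}.$$
Equality forces $\ell=1$, and then $\xi=1$ by uniqueness of the minimizer. □

**Proposition 5.2.2 (Scalar inequality).** *For all $S\in(0,R]$ and $\xi_1,\dots,\xi_c\in(0,k]$, there is an $\ell>0$ with $\Gamma(\ell)\ge\log S$. For this $\ell$ the inequality is strict unless $S=\ell=\xi_1=\dots=\xi_c=1$.*

*Proof.* *General case: $(k,c)\notin\{(3,4),(4,4)\}$.* Take $\bar\sigma,\bar\pi$ from Table 4.1. Let $R_0$ be the value of $R$ at the smallest $c$ allowed in that row. We claim that the hypothesis of Proposition 5.2.1 holds for some $\ell_1$ with $\ell_1^2\ge R_0$.

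For $k\le11$, this follows by substituting the values of $\xi$ in Table 5.1 into (5.2.1).

| $k$ | $R_0$ | $\bar B$ | $\xi$ | $h$ | $\ell_1^2$ | $\bar M(\ell_1)$ | $\ell_1^{-\bar\sigma}$ |
|---|---|---|---|---|---|---|---|
| $3$ | $11$ | $12/17$ | $10/3$ | $170/93$ | $>11.1$ | $<0.643$ | $>0.645$ |
| $4$ | $16$ | $5/8$ | $4$ | $64/31$ | $>17.0$ | $<0.560$ | $>0.587$ |
| $5$ | $17$ | $8/11$ | $9/2$ | $99/50$ | $>17.6$ | $<0.493$ | $>0.508$ |
| $6,\dots,11$ | $\le41$ | $5/7$ | $8$ | $16/7$ | $>41.7$ | $<0.380$ | $>0.393$ |

Table 5.1: The comparisons required by Proposition 5.2.1.

For $k\ge12$, we have $R_0=4k-3$ and take $\ell_1=2\sqrt k$. Here $\bar B\ge1/2$, and the minimizer has $\xi,h>1$. So
$$W(\ell_1)\ge\frac{3+\xi}4\,e^{(h-1)/2}\ge\frac{\sqrt{3\xi}}2\cdot\frac{\sqrt e\,h}2=\frac{\sqrt{3e}}4\,\ell_1>1.42\sqrt k.$$
Hence $\ell_1^{1/2}\bar M(\ell_1)\le\sqrt2\,(2k^{-3/4}+k^{-1/4}/1.42)<0.98$. This proves the claim.

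Now take $\ell=\sqrt S$. Since $(\log R)/R$ decreases for $R\ge e$,
$$\ell^\sigma\le R^{(k-1)/R}\le R_0^{(k-1)/R_0}\le\ell_1^{\bar\sigma}.$$
Proposition 5.2.1 and the inequality $\ell-1\ge\log\ell$ give
$$\Gamma(\ell)\ge\Big(\frac2R+c\sigma\Big)\log\ell=\log S,$$
with the stated condition for equality.

*Common estimates for the two remaining cases.* For $(3,4)$, we have $B^2=\beta^2t^2\le8/9$, and we set $\kappa=1/4$. For $(4,4)$, we have $B\le\bar\sigma/(1-\bar\pi)=120/143$, and we set $\kappa=1/2$. Write
$$M(\ell,\xi)=\pi+(1-\pi)e^{-BH},\qquad H=\frac\ell{\sqrt\xi}-1+\frac{\log O(\xi)}B.$$
The derivative of $B^{-1}\log O(\xi)$ is $1/(2T(\xi))$, where
$$T(\xi)=1+\frac{k-2}k\,\delta-\frac{k-1}{k^2}\,\delta^2$$
is positive and concave on $[0,k]$, with $T(1)=1$.

At $\xi=k$, the tangent to $T$ at $1$ takes the value $1+B/3<3^{1/4}$ for $k=3$, and $1+3B/4<2$ for $k=4$. Since $\xi^\kappa$ is concave, $T(\xi)\le\xi^\kappa$ on $[1,k]$.

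As $B<1$, we have $T(0)\ge7/9$ for $k=3$ and $T(0)\ge45/64$ for $k=4$. Both values exceed $1-\kappa$. So $T(\xi)\ge1+\kappa(\xi-1)\ge\xi^\kappa$ on $[0,1]$.

Integrating from $1$ gives $B^{-1}\log O(\xi)\ge(\xi^{1-\kappa}-1)/(2-2\kappa)$ on $(0,k]$. The weighted arithmetic–geometric mean inequality then yields
$$H\ge H_0(\ell):=\begin{cases}\frac53(\ell^{3/5}-1),&k=3,\\[2pt] 2(\ell^{1/2}-1),&k=4.\end{cases}$$
At $\ell=1$ this is strict unless $\xi=1$. Now $M$ decreases strictly in $H$, and Hoeffding's lemma gives
$$-\log M(\ell,\xi)\ge-\log\big(\pi+(1-\pi)e^{-BH_0}\big)\ge\sigma H_0-\frac{B^2H_0^2}8. \tag{5.2.3}$$

*Case $(4,4)$.* Take $\ell=\sqrt S=y^2$, so that $y\le13^{1/4}<1.9$. Since $26B^2<18.4$, (5.2.3) gives
$$13\,(\Gamma(\ell)-\log S)\ge D(y):=2(y^2-1)+48(y-1)-18.4(y-1)^2-52\log y.$$
We have $D(1)=0$, $yD'(y)=(y-1)(52-32.8y)$ and $D(1.9)>0.13$. So $D>0$ on $(0,1.9]\setminus\{1\}$.

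*Case $(3,4)$ with $S\le6$.* Take $\ell=\sqrt S=y^5$, so that $y<1.2$. By (5.2.3),
$$\Gamma(\ell)-\log S\ge D(y):=\tfrac29(y^5-1)+\tfrac{80}{27}(y^3-1)-\tfrac{100}{81}(y^3-1)^2-10\log y.$$
Here
$$yD'(y)=\tfrac{10}{27}\,(-20y^6+3y^5+44y^3-27).$$
By Descartes' rule of signs, this polynomial has at most two positive roots. It vanishes at $1$ with positive derivative and is negative for large $y$. So $D$ decreases on $(0,1)$, then increases, then decreases. Since $D(1)=0$ and $D(1.2)>0.01$, we get $D>0$ on $(0,1.2]\setminus\{1\}$.

*Case $(3,4)$ with $6\le S\le9$.* Take $\ell=11/4$, so that $H\ge H_0>1.39$. Since $B<0.943$,
$$M=1-\sigma\int_0^He^{-By}\,dy\le1-\frac49\int_0^{1.39}e^{-0.943y}\,dy<0.656.$$
Hence $\Gamma(\ell)>3.07-\ell^2/S$. The function $\log S+\ell^2/S$ is convex in $\log S$, and it is below $3.06$ at $S=6$ and at $S=9$. So $\Gamma(\ell)>\log S$. □

## 5.3 The multiplicative bound

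**Proposition 5.3.1 ($\frac{1+c(k-1)}{k^c}$ bound).** *Let $k\ge3$, $c\ge4$ and $\theta\ge0$. For every feasible point of (4.1.1), the output of Algorithm 1 satisfies*
$$E\,\epsilon(x)\ \ge\ \frac{1+c(k-1)}{k^c}\sum_\alpha\theta_\alpha\|w_\alpha\|^2.$$
*In particular, $\rho^*(k,c)\ge\rho$.*

*Proof.* Propositions 5.1.1 and 5.2.2 give $\mathsf P_\alpha\ge\rho z_\alpha$ when $z_\alpha>0$. This is trivial when $z_\alpha=0$. Multiply by $\theta_\alpha$ and sum over $\alpha$. □

# Chapter 6. Tightness of the bound

## 6.1 Optimality cases

This section applies known hardness theorems, and we claim no novelty for it. A distribution on $\{0,\dots,k-1\}^c$ is *balanced pairwise independent* if every pair of its coordinates is uniform. We use two results, both for $c\ge3$ and every $\varepsilon>0$.

- **Austrin and Mossel [6, Theorem 3.1].** Let $\nu$ be balanced pairwise independent, and let $A$ be a set of assignments with $\nu(A)>0$. Under the Unique Games Conjecture (UGC), the Max CSP whose constraints are translates of $A$ is NP-hard to approximate within $|A|/(k^c\nu(A))+\varepsilon$.
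- **Chan [7].** Suppose the labels form an abelian group, and $A$ is a subgroup of its $c$-th power whose uniform distribution is balanced pairwise independent. Then the same problem is NP-hard to approximate within $|A|/k^c+\varepsilon$, with no conjecture.

Both problems are special cases of (2.1.1). A proof of the UGC has been announced in [16]; we keep it as an explicit hypothesis. The distribution used below is the $k$-label analogue of the one behind the Boolean bound of De and Mossel [10]. Compare also Håstad's hardness result for $c\ge k$, reported in [4].

**Proposition 6.1.1 (Matching hardness).** *Let $c'$ be the smallest integer with $c'\ge c$ and $c'\equiv1\pmod k$, and let $\varepsilon>0$.*

1. *Under the UGC, it is NP-hard to approximate (2.1.1) within $(1+c'(k-1))/k^c+\varepsilon$. This equals $\rho+\varepsilon$ when $c\equiv1\pmod k$.*
2. *If $k$ is a prime power and $c=(k^r-1)/(k-1)$ with $r\ge2$, it is NP-hard to approximate (2.1.1) within $\rho+\varepsilon$.*

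*Proof.* Write $c'=1+km$ and $R'=1+c'(k-1)=k(1+m(k-1))$. Define a distribution on $c'$ labels as follows. With probability $1/R'$, all labels are $0$. Otherwise, a uniformly random set of $m$ coordinates gets label $0$, and the others get independent uniform nonzero labels.

The probabilities that one given coordinate, or two given coordinates, are $0$ equal
$$\frac{1+m(k-1)}{R'}=\frac1k\qquad\text{and}\qquad\frac{1+(k-1)(m-1)/k}{R'}=\frac1{k^2}.$$
So the distribution is balanced pairwise independent. Its restriction $\nu$ to the first $c$ coordinates gives mass at least $1/R'$ to $A=\{(0,\dots,0)\}$. Part 1 follows from the theorem of Austrin and Mossel.

For part 2, we use the code of [6, Theorem 1.3]. Choose one nonzero vector $b_j$ on each of the $c$ lines through the origin of $\mathbb F_k^r$, and let $A=\{(b_j\cdot y)_j:y\in\mathbb F_k^r\}$. Any two of the $b_j$ are linearly independent, and $|A|=k^r=R$. So Chan's theorem applies. □

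## 6.2 Strict improvement in the remaining cases

We tighten (4.1.1) by local marginal constraints. For each $\alpha$, introduce a probability distribution $\nu_\alpha$ on the labelings of its $c$ nodes. We require that $v_0$, $w_\alpha$ and the vectors $v_{ib}$ of those nodes have the same inner products as the functions $1$, $\phi_\alpha$ and $x_{ib}$ in $L^2(\nu_\alpha)$. For fixed $k$ and $c$, this is still a semidefinite relaxation of polynomial size.

**Proposition 6.2.1 (Strict improvement).** *Let $k\ge3$, $c\ge4$ and $c\not\equiv1\pmod k$. There is a $\zeta>0$, depending only on $k$ and $c$, such that Algorithm 1 applied to the tightened relaxation has multiplicative bound $\rho+\zeta$.*

*Proof.* The data attached to a monomial are $\nu_\alpha$ and the Gram matrix of $v_0$, $w$ and the $u_{ib}$. They satisfy the following conditions, where the $p_{ib}$ are the marginals of $\nu_\alpha$:

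- each family $(u_{ib})_b$ is orthonormal;
- $\langle w,u_{ib}\rangle=0$ for $b\ne a_i$;
- $v_0$, $w$ and $v_{ib}=\sqrt{p_{ib}}\,u_{ib}$ have the inner products prescribed by $\nu_\alpha$.

These conditions define a compact set, and the proof of Proposition 5.1.1 applies at each of its points. The function $\mathsf P_\alpha-\rho z$ is continuous on this set. Since $z\le1$, it suffices to show that this function is everywhere positive. This is clear when $z=0$.

Suppose that $z>0$ and $\mathsf P_\alpha=\rho z$. By Proposition 5.2.2, $S=\ell=\xi_i=1$ for all $i$, and every inequality in the proof of Proposition 5.1.1 is an equality.

First consider Jensen's inequality in (5.1.3), where now $h=r_{ia_i}=1$. Equality means that $\sum_br_{ib}f_b(\hat G)$ is almost surely constant. The vector $f(\hat G)$ has full support in the simplex, so all $r_{ib}$ equal $1$. Hence all $p_{ib}$ equal $1/k$, and $\psi_i=\log f_{a_i}$.

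Next consider (3.2.1) with the $Y_i$ fixed. It holds for all $\mu$, and it is an equality at $\mu=\eta Rw$. So the gradient of its right side vanishes there. Using $E\nabla\log f_a(\hat G)=kE\nabla f_a(G)=\tau_a$, we obtain
$$\eta Rw-\eta v_0=\sum_iP_i^{\mathsf T}\tau_{a_i}=\eta\sum_i(kv_{ia_i}-v_0).$$
The local marginal constraints transfer this linear relation to $L^2(\nu_\alpha)$:
$$R\,\phi_\alpha(x)=1-c+k\sum_ix_{ia_i}\qquad\nu_\alpha\text{-almost surely.}$$
The event $\phi_\alpha=0$ has probability $1-1/R>0$. On this event the relation says that $k$ divides $c-1$, a contradiction. □

# Chapter 7. Synthesis and Conclusion

## 7.1 Summary

For all $k\ge3$ and $c\ge4$, we have shown unconditionally that
$$\rho^*(k,c)\ \ge\ \frac{1+c(k-1)}{k^c}.$$
Assuming the UGC and NP $\not\subseteq$ BPP, equality holds if and only if $c\equiv1\pmod k$. For the other values of $c$, Proposition 6.1.1 shows that the bound is within a factor $1+(k-1)/c$ of the threshold. The UGC is not needed when $k$ is a prime power and $c=(k^r-1)/(k-1)$. Table 7.1 lists some cases.

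| labels $k$ | clique size $c$ | bound of [1] | threshold $\rho^*$ | hardness uses the UGC? |
|---|---|---|---|---|
| $3$ | $4$ | $1/27$ | $1/9$ | no |
| $3$ | $7$ | $1/729$ | $5/729$ | yes |
| $3$ | $13$ | $3^{-12}$ | $3^{-10}$ | no |
| $4$ | $5$ | $1/256$ | $1/64$ | no |
| any $k\ge3$ | $k+1$ | $1/k^{c-1}$ | $1/k^{c-2}$ | only if $k$ is not a prime power |

Table 7.1: Exact thresholds, assuming NP $\not\subseteq$ BPP.

## 7.2 Open questions

Our proof does not cover $c\le3$. When $c\not\equiv1\pmod k$, the gain in Proposition 6.2.1 comes from compactness, and we do not determine its size. The threshold can exceed $\rho$ by a large factor when labels far outnumber the clique size: for fixed $c$ and $k\to\infty$, the bound of [5] is larger by a factor of order $\log k$.

The relaxation of [1] uses only $k$ variables per node, and its discretization is deterministic. It would be useful to know how closely a method of comparable cost can approach $\rho$.

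# Bibliography

[1] T. Cour. Convex relaxations for Markov random field MAP estimation. Report, GRASP Lab, University of Pennsylvania, 2008.

[2] M. Serna, L. Trevisan and F. Xhafa. The (parallel) approximability of non-Boolean satisfiability problems and restricted integer programming. In *STACS*, 1998.

[3] M. Charikar, K. Makarychev and Y. Makarychev. Near-optimal algorithms for maximum constraint satisfaction problems. *ACM Transactions on Algorithms*, 5(3), 2009.

[4] K. Makarychev and Y. Makarychev. Approximation algorithm for non-Boolean Max-$k$-CSP. *Theory of Computing*, 10(13):341–358, 2014.

[5] P. Manurangsi, P. Nakkiran and L. Trevisan. Near-optimal NP-hardness of approximating Max $k$-CSP$_R$. *Theory of Computing*, 18(3):1–29, 2022. See also arXiv:1511.06558.

[6] P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. *Computational Complexity*, 18(2):249–271, 2009. Numbering as in arXiv:0802.2300.

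[7] S. O. Chan. Approximation resistance from pairwise-independent subgroups. *Journal of the ACM*, 63(3), 2016.

[8] A. Bakshi. On the approximability of Boolean Max-$k$-CSP. arXiv:2608.05331, 2026.

[9] Y. Makarychev. Sharp analysis of Gaussian rounding for Boolean Max $k$-CSP. arXiv:2608.07800, 2026.

[10] A. De and E. Mossel. Explicit optimal hardness via Gaussian stability results. *ACM Transactions on Computation Theory*, 5(4), 2013.

[11] T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48:139–145, 2014.

[12] S. Nakamura and H. Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337, 2025.

[13] E. Milman, S. Nakamura and H. Tsuji. The Gaussian conjugate Rogers–Shephard inequality. arXiv:2602.07981, 2026.

[14] A. Mulgund. Stochastic domination of Gaussian maxima: a resolution of the Weak Simplex Conjecture. arXiv:2607.14087, 2026.

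[15] R. N. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

[16] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.
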